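# The Price of Sharing a Multicast Tree

Claude

*Autonomous unpublished manuscript*

**Abstract** In the Shared Multicast Tree (SMT) problem, all sources in a wireless network with symmetric power requirements must use the same tree. We ask how much energy this restriction costs. The *price of sharing* is the SMT optimum divided by the total energy needed when every source has its own optimal tree. A known inequality bounds the price by 2, and this is approached when a single transmission accounts for most of the energy.

We determine the worst-case price in the multi-hop regime. If each source has an optimal tree in which no link costs more than $\varepsilon$ times the smallest single-source optimum, the price is at most $3/2+O(\log^{-1/4}(1/\varepsilon))$. The number of nodes and the choice of destinations are unrestricted. The constant $3/2$ is best possible, even for broadcast in the Euclidean plane. In the same regime, a randomized shared tree gives this guarantee to every source in expectation, whereas no factor below 2 can be guaranteed to every source by a fixed tree.

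**Keywords** Wireless communication, shared multicast tree, worst-case analysis, Steiner tree, modular flow

## 1 Introduction

A group of wireless devices that exchange messages can maintain one multicast tree for each source, or one tree for the whole group. A shared tree simplifies forwarding, since a relay only needs to know which neighbour a message came from. It may, however, waste energy. A device pays only for its most expensive outgoing link, so a tree that is economical from one root can be much more expensive from another.

### 1.1 Related problems

The Minimum Energy Multicast (MEM) problem asks for the best tree for one given source. The Shared Multicast Tree (SMT) problem, formulated as an integer program by Ivanova and Haugland (2019), asks for one tree minimizing the energy summed over all sources. When every node is a destination, SMT is the Shared Broadcast Tree problem. The sum of the MEM optima is a lower bound on the SMT optimum, and the gap between them is the energy spent on simple forwarding.

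### 1.2 Contributions

We show that the worst-case ratio between these two quantities tends to exactly $3/2$ as the cost of an individual link becomes negligible relative to the MEM optima. The upper bound holds for arbitrary symmetric costs, non-destination nodes and traffic rates. The lower bound holds in the plane for every path-loss exponent of at least 2.

The proof has two parts. We first bound the ratio by $3/2$ in an auxiliary problem with direction-dependent edge costs, using a representation of trees as flows modulo one. We then approximate every network with cheap links by an instance of that problem.

### 1.3 Scope and structure of the paper

Only transmission energy is counted. The error term decays slowly, and we make no claim about running times or about networks of moderate size.

Section 2 reviews earlier work, and Section 3 defines the problem. Lower bounds are given in Section 4. Section 5 introduces flows modulo one, which are applied to the auxiliary problem in Section 6. The upper bound is proved in Section 7, and Section 8 lists open questions.

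## 2 Literature Overview

Minimum-energy multicast with the wireless advantage goes back to Wieselthier et al. (2000). The work closest to ours is that of Papadimitriou and Georgiadis (2006). They introduce shared broadcast trees and prove that the energies of two sources on the same tree differ by a factor of at most 2. To our knowledge, this is the best previous bound on the price of sharing, also in the multi-hop regime.

Yuan and Haugland (2012), Ivanova (2016), and Ivanova and Haugland (2019) develop integer programming methods for shared trees. Liang et al. (2009) and Han et al. (2011) give approximation algorithms whose ratios are measured against the best shared tree.

Several of our tools have well-known precedents. Modular flows originate with Tutte (1954). Lemma 2 is the usual flow rounding argument, and is related to the decomposition of the Jacobian of a metric graph into cells indexed by spanning trees (An et al. 2014). We also use heavy paths (Sleator and Tarjan 1983) and nested moats (Goemans and Williamson 1995). Lemma 7 is a finite analogue of the fact that a continuum of finite length looks like a segment near almost every point (Falconer 1985). All lemmas are proved here.

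## 3 The Price of Sharing

### 3.1 Assumptions and notation

The network is a connected graph $G=(V,E)$ with costs $p_{ij}=p_{ji}>0$ and a set $D$ of $k\ge2$ destinations, each of which is also a source. For a multiset $A$ of arcs, $p(A)$ is its total cost, or *length*, and

$$P(A)=\sum_{i\in V}\max_{(i,j)\in A}p_{ij}$$

is its *power*, where an empty maximum is zero. Power is monotone and subadditive, and every simple directed path in $A$ has length at most $P(A)$.

We write $\langle x\rangle$ for the fractional part of $x$, and $\|x\|$ for its distance to the nearest integer. All constants in $O(\cdot)$ are absolute. A *branching* is a disjoint union of arborescences.

**Lemma 1** *Let $B$ be a branching whose arcs cost at most $\varepsilon$.*

*(a) If $B$ has $l$ leaves, then $p(B)\le P(B)+l\varepsilon$.*

*(b) For $h>0$, at most $P(B)/h$ nodes can be marked such that every node is reached from a root or a marked node by a path in $B$ of length at most $h+\varepsilon$.*

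*Proof* At most $l$ arcs remain when one most expensive arc leaving each non-leaf is removed, which gives (a). For (b), take a deepest node. If its depth exceeds $h$, mark its nearest ancestor at distance at least $h$, delete the proper descendants of that ancestor, and repeat. Each step removes power at least $h$. □

### 3.2 Network model

For a tree $T$ containing $D$, let $T^s$ be $T$ directed away from $s$. The SMT objective is $c(T)=\sum_{s\in D}P(T^s)$. For a probability distribution $\mu$ of traffic on $D$, put $c_\mu(T)=\sum_s\mu_sP(T^s)$. The MEM optimum of source $s$ is $z_s=\min_TP(T^s)$.

Moving the root from $r$ to $s$ reverses only the arcs of a directed path in $T^r$. This gives the inequality of Papadimitriou and Georgiadis (2006):

$$P(T^s)\le 2P(T^r).\tag{1}$$

### 3.3 Problem definition

The *price of sharing* of an instance is

$$\Pi=\frac{\min_Tc(T)}{\sum_{s\in D}z_s}.$$

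The instance is *$\varepsilon$-fine* if every source has an optimal arborescence whose arcs cost at most $\varepsilon\min_sz_s$. For example, this holds when the devices have a power cap of $\varepsilon\min_s z_s$.

**Problem 1** Determine the supremum of $\Pi$ over $\varepsilon$-fine instances as $\varepsilon\to0$.

## 4 Instances with a High Price

Without fineness, the worst case is elementary.

**Proposition 1** *Every instance has $\Pi\le2-1/k$, and equality is attained for each $k\ge3$.*

*Proof* Apply (1) to an optimal tree of a source with smallest $z_s$. For equality, take a complete graph with unit costs and $D=V$. Every $z_s$ is 1, but in any tree at most one source can reach all others in one transmission. □

**Proposition 2** *Let $\alpha\ge2$ and $n\ge5$. There is a $(3/n)$-fine instance in the plane, with $D=V$ and costs equal to distances raised to the power $\alpha$, in which $z_s\le n+2$ for all $s$, while every tree satisfies*

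$$c(T)/k\ge 3(n-1)/2\qquad\text{and}\qquad\max_sP(T^s)\ge2n-2.$$

*Proof* Take a regular $n$-gon of side $100n$, and remove an open unit segment from the middle of each side. Call the remaining pieces $G_0,\dots,G_{n-1}$, in cyclic order. Gap $i$ runs from $a_i\in G_i$ to $G_{i+1}$.

Put the same number of equally spaced nodes on each piece, including its ends. Choose the number so large that total power 1 lets all these nodes reach their neighbours on the piece. Add a node $d_i$ at distance 1 from $a_i$, perpendicular to the side. Power 1 at $a_i$ reaches both $d_i$ and $G_{i+1}$, so $z_s\le n+2$.

If $T$ has an edge of cost at least $2n$, every source pays at least $2n$. Assume it has none. Give $d_i$ and the nodes of $G_i$ *index* $i$, and let *zone* $i$ be the disc of radius $3n$ about the midpoint of gap $i$. The zones are disjoint. An edge between different indices joins some $i$ to $i+1$ and lies in zone $i$.

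Every source spends at least 1 in zone $i$, because of the edge at $d_i$. Hence $z_s\ge n$, and no arc of an optimal arborescence costs more than 3. This proves fineness.

Suppose $T^s$ has an arc from index $i+1$ to index $i$, and $s\ne d_i$. Then it spends at least 2 in zone $i$. Indeed, a node of $G_{i+1}$ spends at least 1, and the parent of $d_i$ is either a node of $G_i$ spending at least 1, or a node of $G_{i+1}$ spending at least $2^{\alpha/2}\ge2$.

Since $T$ is a tree, the indices lift to integer heights that are congruent to them modulo $n$ and differ by at most 1 along edges. Let $h$ be the least height. For a source of index $j$, the path to a node of height $h$ descends in at least $r_j=(j-h)\bmod n$ zones. Thus $P(T^s)\ge n+r_j-1$. The values $r_j$ run through $0,\dots,n-1$, and all indices have equally many nodes. □

## 5 Trees and Flows Modulo One

Let $\nu$ be a probability distribution on the nodes of a directed multigraph. We refer to $\nu$ as *mass*. A *$\nu$-flow* assigns real numbers to the arcs such that inflow minus outflow at each node $v$ is congruent to $\nu_v$ modulo 1. Undirected edges are given an arbitrary reference direction.

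Let $T$ be a tree, disregarding directions, that contains the support of $\nu$. For $e\in T$, let $q_e(T)$ be the mass of the component of $T-e$ containing the head of $e$. Put $q_e(T)=0$ for $e\notin T$. Then $q(T)$ is a $\nu$-flow, and it remains one when a real circulation is added.

**Lemma 2** *Let $\varphi$ be a $\nu$-flow, and let the functions $h_e$ be concave on $[0,1]$. There are a tree $T$ containing the support of $\nu$ and a vector $\varphi'$ with $\varphi'_e=q_e(T)$ on $T$ and $\varphi'_e\in\{0,1\}$ elsewhere, such that*

$$\sum_eh_e(\varphi'_e)\le\sum_eh_e(\langle\varphi_e\rangle).$$

*Proof* Consider the polytope of vectors with entries in $[0,1]$ that have the same net inflows as $\langle\varphi\rangle$. By concavity, some vertex $\varphi'$ satisfies the inequality. Its fractional arcs form a forest. Summing the congruences over a component shows that the component has integer mass, so one component $T$ has mass 1. Summing over the head side of $e\in T$ gives $\varphi'_e=q_e(T)$. □

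**Lemma 3** *Let $\mu$ be positive on $D$. Let $A$ be a multiset of arcs and $F$ a set of edges of $G$. If $\varphi$ is a $\mu$-flow on $A\cup F$ that is nonnegative on $A$, then some tree $T$ in $A\cup F$ contains $D$ and satisfies*

$$c_\mu(T)\le P(A)+p(F)+\sum_{a\in A}p_a\varphi_a.$$

*Proof* Apply Lemma 2 with $h_a(x)=p_ax$ on $A$ and $h_f=0$ on $F$. For each source, the arcs of $A$ used in their own direction have power at most $P(A)$, and the edges of $F$ cost at most $p(F)$. An arc $a\in A$ is reversed for sources of total mass $q_a(T)$, and each of them pays at most $p_a$ for it. □

## 6 The Skeleton Problem

### 6.1 Definition

A *skeleton* is a connected multigraph $H$ with a mass distribution $\nu$ and two kinds of edges:

- *plain edges* $f\in F$, with costs $w_f\ge0$;
- *strip edges* $e=(u_e,v_e)\in R$, with a forward cost $c_e^+$ and a backward cost $c_e^-\ge c_e^+\ge0$.

In this section, every tree contains the support of $\nu$. A strip edge is *reversed* in $T^s$ if it is directed from $v_e$ to $u_e$. Define the individual and shared costs

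$$C_s(T)=w(T\cap F)+\sum_{e\in R}c_e^++\sum_{e\text{ reversed in }T^s}(c_e^--c_e^+),$$

$$\hat C(T)=w(T\cap F)+\sum_{e\in R}\kappa_e(q_e(T)),$$

where

$$\kappa_e(x)=\min\{c_e^+(1+x),\ c_e^-(2-x)\}.$$

A strip edge represents a thin part of the network whose destinations must be served in any case. It can be configured for either direction, and sources on the other side then pay at most twice as much.

Put $\pi_e=\frac34(c_e^--c_e^+)$. When $c_e^->0$, averaging the two terms of $\kappa_e$ with weights proportional to $c_e^-$ and $c_e^+$ gives

$$\kappa_e(x)\le\frac{3c_e^+c_e^-}{c_e^++c_e^-}\le\tfrac32c_e^++\pi_e.\tag{2}$$

The outer inequality is trivial when $c_e^-=0$.

Both $\kappa_e$ and $w_f\mathbf 1_{0<x<1}$ are concave on $[0,1]$, and $\kappa_e(1)\ge\kappa_e(0)$. By Lemma 2, every $\nu$-flow $\varphi$ therefore satisfies

$$\min_T\hat C(T)\le w(\{f\in F:\varphi_f\notin\mathbb Z\})+\sum_{e\in R}\kappa_e(\langle\varphi_e\rangle).\tag{3}$$

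We shall start from the tree of one source and add a random circulation to its flow. The circulation may use new plain edges, whose cost is charged to the trees of the other sources.

### 6.2 Edge weights for the charging argument

A *branch* of a rooted tree consists of a node and all its descendants. For a rooted tree $K$, let $M(K,t)$ be the largest mass of a branch not containing $t$, or zero if there is none.

**Lemma 4** *If $K$ has mass $m$, then $\sum_{t\in K}\nu_tM(K,t)\le m^2/2$.*

*Proof* Walk from the root to a leaf, always entering a child branch of largest mass. Let $m=m_0\ge\dots\ge m_l$ be the masses of the branches rooted on this path. Put $m_{l+1}=0$ and $b_i=m_i-m_{i+1}$.

Let $b$ be the largest mass of a branch hanging off the path, and suppose it hangs at position $j$. (If there is none, put $b=0$ and $j=0$.) Then $b\le b_j$ and $b\le m_{j+1}$. A node $t$ in the $i$th path branch but not the next has $M(K,t)\le\max(b,m_{i+1})$.

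Compare the term $b_i\max(b,m_{i+1})$ with the integral of $\max(b,y)$ over $[m_{i+1},m_i]$. The term is never larger, and for $i=j$ it is smaller by $b_j^2/2$. Hence the sum is at most

$$\int_0^m\max(b,y)\,dy-b_j^2/2=(m^2+b^2-b_j^2)/2\le m^2/2.\qquad\square$$

**Lemma 5** *For every arborescence $T^s$, there are weights $\zeta_f(t)\ge0$, for $f\in T$ and $t\in\operatorname{supp}\nu$, with the following properties.*

*(a) $\sum_t\nu_t\zeta_f(t)\le1/2$ for every $f$.*

*(b) Let $S$ be a node set with $t\in S$ and $s\notin S$. Suppose at most one strip edge crosses $S$, and $T^s$ does not enter $S$ along it. Then the weights $\zeta_f(t)$ of the plain edges of $T$ crossing $S$ sum to at least $1-\nu(S)$.*

*Proof* Let $q$ be the mass below $f$, and let $K$ be the component of $T^s-f$ containing $t$. Put $\zeta_f(t)=M(K,t)+1-q$ if $t$ is below $f$, and $\zeta_f(t)=M(K,t)$ otherwise. By Lemma 4, the sum in (a) is at most

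$$q^2/2+q(1-q)+(1-q)^2/2=1/2.$$

For (b), let $Q$ be the component of $T[S]$ containing $t$. The edge $f$ entering $Q$ is plain. Let the edges leaving $Q$ have masses $m_1\ge\dots\ge m_r$ below them, with missing terms read as zero. The mass below $f$ is $q=\nu(Q)+\sum_im_i$, and $\zeta_f(t)\ge1-q+m_1$.

Each leaving edge has weight at least $m_2$, and at least $r-1$ of them are plain. The total weight is therefore at least $1-q+\sum_im_i=1-\nu(Q)$. □

### 6.3 Modifying the tree of one source

Fix $t\in\operatorname{supp}\nu$ and a tree $T$. Call a strip edge of $T$ *critical* if it is not reversed in $T^t$ and has $q_e(T)>1/2$. The critical edges lie on one path from $t$, in an order $e_1,\dots,e_n$. Put

$$a_i=1-q_{e_i}(T),\qquad\beta_i=1-2a_i,$$

so that $a_1\le\dots\le a_n<1/2$. Deleting the critical edges leaves parts $V_0,\dots,V_n$, with $t\in V_0$. There are two ways to *cover* critical edges:

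- A *link* is a path in $H-E(T)$ that starts in $V_i$ and ends in $V_j$, where $i<j$. It covers $e_{i+1},\dots,e_j$. Its price is the cost of its plain edges.
- The *waiver* of $e_i$ covers only $e_i$, at price $\pi_{e_i}/\beta_i$. We say that it starts in $V_{i-1}$ and ends in $V_i$.

Let $Y_i$ be the least price of a family covering $e_1,\dots,e_i$, with $Y_0=0$.

**Lemma 6** *With this notation,*

$$\min\hat C\le w(T\cap F)+\tfrac32\sum_{e\in R}c_e^++\sum_{e\text{ reversed in }T^t}\pi_e+\sum_{i=1}^n\beta_i(Y_i-Y_{i-1}).$$

*Proof* Let $Y(L)$ be the least price of covering the edges $e_i$ with $a_i<L$. The last sum in the lemma is the mean of $Y(L)$ for $L$ uniform on $(0,1/2)$.

Each link and the tree path between its ends form a unit circulation, directed so that it equals $+1$ on the critical edges it covers. For a family $\mathcal C$, let $\chi(\mathcal C)$ be the sum of the circulations of its links.

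*The random circulation.* Choose $L$ uniformly in $(1/4,1/2)$, and put $L'=1/2-L$. Take inclusion-minimal cheapest covers $\mathcal C$ and $\mathcal C'$ for $L$ and $L'$. If $\mathcal C'$ also covers all edges with $a_i<L$, take $\mathcal C=\mathcal C'$.

Order the members of either cover by their starts. By minimality, only consecutive members can overlap or have ends in a common part. At most one member starts in each part, and at most one ends there. Every initial subfamily covers an initial segment of $e_1,\dots,e_n$.

Split $\mathcal C$ into two classes. Put in $\mathcal C_1$ the shortest initial subfamily covering the edges with $a_i<L'$, and in any case the first member. Put each later member in the class opposite to its predecessor's if they overlap, and in the same class otherwise. Define

$$X^1=L\chi(\mathcal C_1),\qquad X^2=L\chi(\mathcal C_2)+L'\chi(\mathcal C').$$

Choose $X$ uniformly among $\pm X^1,\pm X^2$. The family *used* is $\mathcal C_1$ for $\pm X^1$, and $\mathcal C_2$ together with $\mathcal C'$ for $\pm X^2$. Its expected price is the mean of $(Y(L)+Y(L'))/2$, which is the last sum in the lemma.

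We apply (3) to $q(T)+X$ and take expectations. New plain edges are paid for by the links used. Reversed strip edges are bounded by (2). A strip edge outside $T$ has $\mathbb E\langle X_e\rangle\le1/2$ by symmetry, so it costs at most $\frac32c_e^+$. Two cases remain.

*Unreversed strip edges $e\in T$ with $q=q_e(T)\le1/2$.* The branch below $e$ lies in one part $V_i$. Thus each of $\chi(\mathcal C_1),\chi(\mathcal C_2),\chi(\mathcal C')$ is $0$ or $\pm1$ on $e$.

Members of $\mathcal C$ with an end in $V_i$ belong to the same class. Therefore either $X^1_e=0$ or $|X_e^2|\le L'$. If $q\ge L'$, at least one of $X^1_e,X^2_e$ has absolute value at most $q$.

If $q\ge L$, both do. This could fail only if both $\mathcal C_2$ and $\mathcal C'$ had a member with an end in $V_i$. But then $\mathcal C'$ covers $e_1,\dots,e_i$, and every later critical edge has $a_j\ge\nu(V_i)\ge L$. Hence $\mathcal C=\mathcal C'$ and $\mathcal C_2=\emptyset$, a contradiction.

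It follows that $\Pr(\|X_e\|\le q)\ge2q$. The average of $\langle q\pm X_e\rangle$ is at most $q$ on this event, and equals $q+1/2$ outside it. Thus $\mathbb E\langle q+X_e\rangle\le1/2$, and $e$ costs at most $\frac32c_e^+$.

*Critical edges.* Let $e=e_i$, $a=a_i$ and $\beta=\beta_i$. Say that $X$ *serves* $e$ if $\|X_e\|\ge a$. For the moment, treat a waiver as contributing 1 to $\chi$ on its edge.

If $a<L'$, then

$$X_e^1\in\{L,2L\},\qquad X_e^2\in\{L',\,2L',\,\tfrac12,\,\tfrac12+L'\}.$$

Both serve $e$, since $\|2L\|=2L'$.

Suppose $L'\le a<L$. If $\mathcal C_2$ covers $e$, then $X_e^2\in\{L,\frac12,\frac12+L'\}$, which serves $e$. Otherwise $\mathcal C_1$ covers $e$ exactly once, because its members overlap only on edges with $a_j<L'$. Then $X_e^1=L$ serves $e$.

Under this convention, $e$ is served with probability at least $1-2a=\beta$. Its actual probability $\eta$ of being served is therefore at least $\beta-\omega$, where $\omega$ is the probability that its waiver is used.

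When $e$ is served, the average of $\langle1-a\pm X_e\rangle$ is at most $1/2-a$. Otherwise it is $1-a$. Put $g=\min\{c_e^+\beta/2,\pi_e\}$. Using (2) and $c_e^+\ge2g/\beta$, the expected cost of $e$ exceeds $\frac32c_e^+$ by at most

$$-\eta c_e^+\frac{1-\beta}{2}+(1-\eta)g\le g\left(1-\frac{\eta}{\beta}\right)\le\frac{\omega\pi_e}{\beta}.$$

This is the expected price paid for its waiver. □

### 6.4 The price of sharing in a skeleton

**Proposition 3** *Every skeleton satisfies*

$$\min_T\hat C(T)\le\tfrac32\sum_s\nu_s\min_TC_s(T).$$

*Proof* Choose an optimal tree $T_s$ for each $s$ in the support of $\nu$. Let $x_e$ be the mass of the sources whose own tree reverses $e$. Put $\tau_e=x_e/(1-x_e)$ if $x_e<1/2$, and $\tau_e=1$ otherwise.

Let $\bar\zeta_f(t)$ be the $\nu$-average over $s$ of the weights in Lemma 5 for $T_s$, counting zero when $f\notin T_s$.

Fix $t$, and use the notation of Section 6.3 for $T=T_t$. Define

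$$\psi(v)=\min_i\{Y_i+\operatorname{dist}(V_i,v)\},$$

where distances are taken in $H-E(T)$, with length $w_f$ on plain edges and zero on strip edges. A link from $V_i$ to $V_j$ extends a cover of $e_1,\dots,e_i$ to one of $e_1,\dots,e_j$. Since $Y$ is also nondecreasing, $\psi=Y_j$ on $V_j$.

For $Y_{i-1}<y<Y_i$, the set $S_y=\{v:\psi(v)<y\}$ contains $t$ and has mass $a_i$. The only strip edge crossing it is $e_i$, whose tail lies inside. A plain edge $f$ crosses $S_y$ for a set of values $y$ of measure at most $w_f$.

Write $a=a_i$ and $x=x_{e_i}$. The sources outside $S_y$ that do not reverse $e_i$ have mass at least $1-a-x$. If $x<1/2$, Lemma 5(b) gives

$$\sum_{f\text{ crossing }S_y}\bar\zeta_f(t)\ge(1-a)(1-a-x)\ge\frac{(1-a-x)^2}{1-x}\ge\frac{(1-2a)(1-2x)}{1-x}=\beta_i(1-\tau_{e_i}).$$

Here we used $(1-a)(1-x)\ge1-a-x$ and the arithmetic–geometric mean inequality. If $x\ge1/2$, the resulting bound is trivial.

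The waiver of $e_i$ shows that $\beta_i(Y_i-Y_{i-1})\le\pi_{e_i}$. Integrating over $y$ now yields

$$\sum_i\beta_i(Y_i-Y_{i-1})\le\sum_i\tau_{e_i}\pi_{e_i}+\sum_{f\in F}w_f\bar\zeta_f(t).$$

Insert this in Lemma 6 and average over $t$. By Lemma 5(a), the final sum contributes at most $\frac12\sum_s\nu_sw(T_s\cap F)$. A strip edge $e$ is reversed with probability $x_e$ and critical with probability at most $1-x_e$. Its $\pi$-terms therefore total at most

$$\bigl(x_e+(1-x_e)\tau_e\bigr)\pi_e\le2x_e\pi_e=\tfrac32x_e(c_e^--c_e^+).$$

Adding the contributions proves the claim. □

## 7 From Networks to Skeletons

Throughout Sections 7.1–7.4, $\mu$ is positive on $D$, and *mean* refers to the $\mu$-average over sources. We are given arborescences $T_s$, rooted at $s$ and reaching $D$, with mean power at most 1. After pruning, their leaves are destinations. Let $p_i^s$ be the power of node $i$ in $T_s$.

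Let $1/\gamma\ge100$ be an integer, and assume that all arcs of these arborescences cost at most

$$\varepsilon\le\gamma^{10/\gamma^3}.$$

Replace $G$ by their union, and regard each edge as a segment of length $p_{ij}$. We write $d$ for the resulting metric, and $|\cdot|$ for the length of a subgraph or curve.

### 7.1 Choice of scale

For $j=0,\dots,\gamma^{-3}$, put $\theta_j=\gamma^{5j}$. Choose nested sets $N_j\subseteq D$, each maximal with pairwise distances at least $\theta_j$. Let $L_j$ be the length of a shortest tree containing $N_j$.

Apply Lemma 1 to an arborescence $T_s$ of power at most 1. Part (b), with $h=\theta_j/4$, gives $|N_j|\le1+4/\theta_j$. Part (a) then gives $L_j\le2$. Both terms of

$$L_j+\sum_s\mu_s\sum_{i:\,d(i,D)>\theta_j}p_i^s$$

are nondecreasing in $j$, and their sum is at most 3. Fix $j$ such that the sum increases by at most $3\gamma^3$ from $j$ to $j+1$. Put

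$$\theta=\theta_j,\qquad\lambda=\gamma^3\theta,\qquad\sigma=\gamma\lambda,\qquad\rho=\gamma\sigma=\theta_{j+1}.$$

Then $\varepsilon\le\rho^2$. Let $S$ be a shortest tree containing $N_{j+1}$. Every destination is within $\rho$ of $S$.

**Lemma 7** *There are $m\le1/\lambda$ disjoint open balls of radius $\lambda$, with $2\lambda m\ge|S|-O(\gamma)$, having the following property. Each ball $B$ has a path $\alpha\subseteq S$ through its centre, with interior in $B$ and ends $y,y'$ at distance $\lambda$ from the centre, such that*

$$|S\cap B|\le d(y,y')+\rho.\tag{4}$$

*Proof* Let $\Gamma$ be the minimal subtree of $S$ containing $N_j$. Thus $L_j\le|\Gamma|\le|S|\le L_j+3\gamma^3$.

Starting from one point of $\Gamma$, repeatedly choose a point of $\Gamma$ at distance exactly $2\lambda$ from the set already chosen. Since $\Gamma$ is connected, every point of it is within $2\lambda$ of the final set $Z$. Joining the chosen points in order, and then attaching $N_j$, shows that $L_j\le2\lambda(|Z|+|N_j|)$.

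The open balls of radius $\lambda$ about $Z$ are disjoint. Discard the at most $2|N_j|$ balls containing a point of $N_j$ or a branch point of $\Gamma$. Since $\lambda|N_j|=O(\gamma^3)$, the number $m'$ remaining satisfies $2\lambda m'\ge|S|-O(\gamma^3)$.

In each remaining ball, follow $\Gamma$ from the centre in both directions until it first leaves the ball. This gives $\alpha$, with $|\alpha|\ge2\lambda$. Hence $m'\le1/\lambda$ and

$$\sum_B(|S\cap B|-|\alpha|)=O(\gamma^3).$$

Replacing every $\alpha$ in $\Gamma$ by a shortest path between its ends keeps $N_j$ connected, so

$$\sum_B(|\alpha|-d(y,y'))\le|\Gamma|-L_j=O(\gamma^3).$$

All summands are nonnegative. Thus (4) fails for only $O(\gamma^3/\rho)=O(\gamma/\lambda)$ balls, which we also discard. □

### 7.2 Partition of the network

For a radius $r\in[2\rho,3\rho]$, chosen below, let $U=\{i\in V:d(i,D)\le r\}$. Every node of $U$ is within $4\rho$ of $S$.

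Consider a ball $B$ of Lemma 7, with centre $o$. Parametrize $\alpha$ by length, and put $x(i)=d(\alpha(0),i)$. Inequality (4) implies

$$|\alpha|\le2\lambda+\rho,\qquad|(S\cap B)\setminus\alpha|\le\rho,\qquad t-\rho\le x(\alpha(t))\le t.$$

A node $i\in U$ with $d(i,o)\le\lambda-6\rho$ is therefore within $5\rho$ of some $\alpha(t)$, where $|x(i)-t|\le6\rho$. If also $x(i)\le2\lambda$, then

$$d(i,\alpha(x(i)))\le11\rho,\qquad d(i,o)\le|x(i)-\lambda|+12\rho.\tag{5}$$

For an offset $\xi\in[\sigma,2\sigma)$, define *levels* $\xi_l=\xi+l\sigma$, where $l=0,\dots,2/\gamma-3$. The *slab* between consecutive levels is

$$\{i\in U:\ d(i,o)\le\lambda-6\rho,\ \xi_l\le x(i)<\xi_{l+1}\}.$$

Its two *ports* are nodes nearest to $\alpha(\xi_l)$ and $\alpha(\xi_{l+1})$. By (5), an edge with exactly one end in a slab either leaves $U$ or crosses one of these two levels. In the latter case, both its ends are within $12\rho$ of the corresponding port.

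A slab containing a destination is a *strip*. There are $O(1/\sigma)$ strips. We partition $V$ into *regions*: the strips, the set $W_0$ of nodes of $U$ in no slab, and the remainder $W_\infty$. The last region contains no destination.

A *border node* of $T_s$ is $s$ itself or a node with a child in another region. Let $n_s$ be the number of border nodes. Call a node *lateral* for $s$ if it has a child in $T_s$ such that exactly one of the two lies in $U$. Let $n_s'$ be the number of lateral nodes.

**Lemma 8** *For suitable $r$ and $\xi$, the mean of $n_s'$ is $O(\gamma^3/\rho)$ and the mean of $n_s$ is $O(\gamma/\rho)$. Moreover, there are $O(\gamma/\rho)$ nodes, called hubs, such that every node of $W_0$ is within $6\rho$ of a hub.*

*Proof* Choose $r$ uniformly at random. Node $i$ is lateral with probability at most $2p_i^s/\rho$, and only if $\rho<d(i,D)\le\theta$. The choice of $j$ gives the first bound for some $r$.

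Next choose $\xi$ uniformly. A node $i$ in one of the balls has an outgoing arc crossing a level of that ball with probability at most $2p_i^s/\sigma$. Every border node other than $s$ is lateral or of this kind. Since $1/\sigma=\gamma/\rho$, the second bound follows.

In each ball, remove from $S$ the part of $\alpha$ with parameter in $(3\sigma,2\lambda-3\sigma)$, together with the subtrees attached to that part. These subtrees have length at most $\rho$. Every node of $U$ within $4\rho$ of a removed point lies in a slab.

What remains of $S$ has length at most $|S|-m(2\lambda-6\sigma)=O(\gamma)$, and at most $m+1$ components. A tree of length $\ell$ is covered by at most $2\ell/\rho+1$ balls of radius $\rho$. Nodes nearest to the centres of these balls serve as hubs. □

Let $P_s(W)$ be the power of the branching formed by the arcs of $T_s$ with heads in region $W$. If $s\in W$, we include $s$ as a root. All roots of this branching are border nodes. A border node has children in at most four regions, so

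$$\sum_WP_s(W)\le P(T_s)+4\varepsilon n_s.\tag{6}$$

We say that $T_s$ *traverses* a strip $W$ from port $u$ to port $v$ if it contains a directed path with the following properties. The path starts at a border node within $12\rho$ of $u$ and ends at a border node within $12\rho$ of $v$. All its nodes after the first lie in $W$.

A strip is *intact* for $s$ if it is traversed in some direction and its ball contains neither $s$ nor a lateral node. Otherwise it is *broken*.

**Lemma 9** *The mean number of broken strips is $O(\gamma/\sigma)$.*

*Proof* Consider a ball containing neither $s$ nor a lateral node, and three strips $W^1,W^2,W^3$ in it, in this order. Follow the path in $T_s$ to a destination in $W^2$, from its last entry into the union of the slabs from $W^1$ to $W^3$. It enters across an outer level, and so traverses $W^1$ or $W^3$.

Such a ball therefore has at most two broken strips. In total there are at most $2m+(2/\gamma)(n_s'+1)$, and Lemma 8 applies. □

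### 7.3 Construction of the skeleton

For a strip $W$ with ports $u,v$, define

$$c_{uv}=\min_A\Big\{P(A)+\sum_{s\in W\cap D}\mu_s\,d_A(u,s)\Big\}.$$

The minimum is over arc sets $A$ containing directed paths from $u$ to $v$ and to every destination in $W$. Here $d_A$ is directed distance in $A$.

Name the ports so that $c_{uv}\le c_{vu}$. Introduce a strip edge $e=(u,v)$ with $c_e^+=c_{uv}$ and $c_e^-=c_{vu}$, and put $\iota(s)=u$ for $s\in W\cap D$.

To treat $W_0$, take a source $s$ and its branching for that region. Mark nodes by Lemma 1(b) with $h=\gamma$. Add a shortest directed path to each root and marked node from its nearest hub. This gives an arc set $A_0$ and a map $\iota$ from $W_0\cap D$ to hubs such that

$$c_0:=P(A_0)+\sum_{t\in W_0\cap D}\mu_t\,d_{A_0}(\iota(t),t)\le(1+O(\gamma))P_s(W_0)+O(\rho n_s+\gamma).\tag{7}$$

Each $\iota(t)$ is joined to $t$ by a path of length $O(\gamma)$ whose nodes are all within $7\rho$ of hubs. Fix the construction for a source giving the smallest $c_0$. Then (7) holds for every $s$.

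The skeleton $H$ consists of the strip edges and all edges of $G$, the latter as plain edges with $w=p$. Its mass $\nu$ is the image of $\mu$ under $\iota$.

### 7.4 Comparing the costs

**Lemma 10** *We have $c_0+\sum_s\mu_s\min_TC_{\iota(s)}(T)\le1+O(\gamma)$.*

*Proof* Fix $s$. For an intact strip $W$, let $c_s(W)$ be the largest cost of a direction in which it is traversed. For a broken strip, let $c_s(W)$ be its forward cost. If $n_{s,W}$ border nodes lie within $\varepsilon$ of $W$, we claim that

$$c_s(W)\le(1+O(\gamma))P_s(W)+O\big(\rho(n_{s,W}+1)+\gamma\mu(W)+\sigma\mathbf 1_{W\text{ broken}}\big).\tag{8}$$

Start with the branching of $T_s$ for $W$. If $W$ is intact and traversed from $u$ to $v$, each root is within $12\rho$ of a port. Add a path from that port to the root. Also add paths from $u$ to the start of the traversal and from its end to $v$.

If $W$ is broken, let $u,v$ be its ports in forward order. Add a path from $u$ to $v$ along $\alpha$, and join it to each root by a path of length $O(\rho)$.

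In either case, extract an arborescence rooted at $u$ that reaches $v$ and $W\cap D$. All its nodes are within $O(\sigma)$ of $u$. Apply Lemma 1(b) with $h=\gamma$, and add a shortest path from $u$ to each marked node. The power grows by a factor $1+O(\sigma/\gamma)=1+O(\gamma)$, and all destinations are now at directed distance $O(\gamma)$ from $u$. This proves (8).

Next we construct a skeleton tree for $s$. Call the following nodes *special*: the border nodes, the ports, the hubs, and nodes spaced at most $\rho$ apart along $\alpha$ between the ports of each broken strip. Their mean number is $O(\gamma/\rho)$, by Lemmas 8 and 9.

Consider the graph joining special nodes at distance at most $30\rho$. Replace the edges of a maximal spanning forest by shortest paths, and call their union $J_s$. Its mean length is $O(\gamma)$. If every node of a path is within $14\rho$ of a special node, then $J_s$ connects all special nodes within $14\rho$ of that path's nodes. This applies to paths in $W_0$ or in a broken strip, including one preceding node.

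Let $F_s$ consist of $J_s$, the edges of $T_s$ with heads in $W_\infty$, and a shortest path from $\iota(s)$ to $s$. The leaves of the branching for $W_\infty$ are border nodes. By Lemma 1(a),

$$w(F_s)\le P_s(W_\infty)+\varepsilon n_s+|J_s|+O(\gamma).\tag{9}$$

Form a digraph from $F_s$, in both directions, and the edges of intact strips, in their traversed directions. We show that $\iota(s)$ reaches every border node in this digraph.

It reaches $s$. Let $b,b'$ be consecutive border nodes on a directed path of $T_s$. The nodes after $b$, up to and including $b'$, lie in one region. There are three cases.

- If the region is $W_\infty$, the subpath belongs to $F_s$.
- If it is $W_0$ or a broken strip, $J_s$ connects $b$ to $b'$.
- If it is an intact strip, both nodes are within $12\rho$ of ports. Either the ports coincide and $J_s$ suffices, or the subpath is a traversal and the strip edge is available in that direction.

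The support of $\nu$ is reached as well. Both ports of an intact strip are connected by $J_s$ to border nodes. For a destination $t$ in a broken strip or in $W_0$, take the last border node on the path to $t$ in $T_s$. It is connected by $J_s$ to $\iota(t)$. In the case of $W_0$, this uses the path from $\iota(t)$ to $t$ noted after (7).

The digraph thus contains an arborescence rooted at $\iota(s)$ and reaching the support of $\nu$. Consequently,

$$\min_TC_{\iota(s)}(T)\le w(F_s)+\sum_{W\text{ strip}}c_s(W).$$

Add (7), apply (8) and (9), and take means. The terms $P_s(W)$ total $1+O(\gamma)$ by (6). The other terms total $O(\gamma)$ by Lemmas 8 and 9, since there are $O(1/\sigma)$ strips and $\sum_Wn_{s,W}\le2n_s$. □

**Lemma 11** *For every skeleton tree $T$ containing the support of $\nu$, some tree $T'\subseteq G$ containing $D$ satisfies $c_\mu(T')\le c_0+\hat C(T)$.*

*Proof* We turn $q(T)$ into a $\mu$-flow in $G$. Keep its values on the plain edges of $T$. In $A_0$, send $\mu_t$ from $\iota(t)$ to each $t\in W_0\cap D$ along a shortest path.

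Consider a strip $W$ with edge $e=(u,v)$ and $q=q_e(T)$. If $\kappa_e(q)=c_e^+(1+q)$, take an arc set $A$ attaining $c_{uv}$. Send $q$ from $u$ to $v$, and $\mu_t$ from $u$ to each $t\in W\cap D$, along shortest paths in $A$. The power plus the flow cost is at most $c_{uv}+qP(A)\le\kappa_e(q)$.

Otherwise $e\in T$ and $\kappa_e(q)=c_e^-(2-q)$. Take an arc set attaining $c_{vu}$. Send $\mu_t$ from $v$ to each $t\in W\cap D$, and $1-q-\mu(W)$ from $v$ to $u$. The last amount is nonnegative, because $1-q\ge\nu_u\ge\mu(W)$. The power plus the flow cost is at most $c_{vu}(2-q)$.

Modulo 1, each replacement moves the mass of the relevant destinations from their images under $\iota$ back to the destinations, and changes no other net inflow. Lemma 3 completes the proof. □

### 7.5 The main result

**Theorem 1** *There is an absolute constant $K$ such that the following holds for $0<\varepsilon<1/2$. In every $\varepsilon$-fine instance with symmetric costs, and for every traffic distribution $\mu$ on $D$,*

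$$\min_Tc_\mu(T)\le\left(\frac32+\frac{K}{(\ln(1/\varepsilon))^{1/4}}\right)\sum_{s\in D}\mu_sz_s.$$

*Proof* By continuity, assume that $\mu$ is positive. Scale the costs so that $\sum_s\mu_sz_s=1$. Fineness provides optimal arborescences whose arcs cost at most $\varepsilon$.

Put $1/\gamma=\lfloor(\ln(1/\varepsilon))^{1/4}\rfloor$. If this integer is below 100, inequality (1) proves the theorem for $K\ge50$. Otherwise

$$\ln(1/\varepsilon)\ge\gamma^{-4}\ge10\gamma^{-3}\ln(1/\gamma),$$

so the construction above applies. Lemma 11, Proposition 3 and Lemma 10 give

$$\min_Tc_\mu(T)\le c_0+\min_T\hat C(T)\le c_0+\tfrac32\sum_s\mu_s\min_TC_{\iota(s)}(T)\le\tfrac32+O(\gamma).\qquad\square$$

Taking $\mu$ uniform and using Proposition 2 answers Problem 1.

**Corollary 1** *The supremum of $\Pi$ over $\varepsilon$-fine instances tends to $3/2$ as $\varepsilon\to0$. The limit is the same for broadcast in the plane with any fixed path-loss exponent $\alpha\ge2$.*

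**Corollary 2** *Every $\varepsilon$-fine instance with $0<\varepsilon<1/2$ admits a random tree $T$ containing $D$ such that, for all $s\in D$,*

$$\mathbb E\,P(T^s)\le\left(\tfrac32+K(\ln(1/\varepsilon))^{-1/4}\right)z_s.$$

*Proof* For any distribution $y$ on $D$, apply Theorem 1 with $\mu_s$ proportional to $y_s/z_s$. Some tree then has $\sum_sy_sP(T^s)/z_s$ at most the stated factor. The minimax theorem gives the required distribution on trees. □

*Remark 1* Randomization is necessary in Corollary 2. In the instances of Proposition 2, every fixed tree forces some source to pay at least $(2n-2)/(n+2)$ times its own optimum.

*Remark 2* Sections 7.1–7.4 do not use optimality of the arborescences $T_s$. Any family of source trees whose links cost at most $\varepsilon$ times its mean power can be replaced by one tree within its union, at a loss of a factor $3/2+O(\log^{-1/4}(1/\varepsilon))$ in mean power. In particular, a power cap respected by the source trees is respected by the shared tree.

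## 8 Conclusion and Future Work

With symmetric power requirements, sharing a multicast tree can almost double the energy consumption when single transmissions dominate. When each link accounts for a vanishing fraction of the single-source optimum, the worst-case overhead is exactly one half. In this regime, the sum of the MEM optima is asymptotically at least two thirds of the SMT optimum.

The logarithmic error term comes from the search through scales in Section 7.1, and we do not know whether it can be made polynomial in $\varepsilon$. It is also open what the exact price is for instances in the plane without the fineness assumption. A further question is how the price decreases when the sources can choose among a fixed number of shared trees.
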